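# A Sharp Computational Threshold for the Connection Interaction of the Candy Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the connection interaction of the Candy model, combined with an arbitrary data term of product form. Every unconnected endpoint of a segment costs a factor $\gamma$, endpoints are connected when they share a pixel, and the crossing and alignment terms are omitted. We find an explicit constant $\gamma_c\approx0.0169$ at which the complexity of simulation changes. If $\gamma>\gamma_c$, birth and death Metropolis–Hastings samplers converge in polynomial time for every image, intensity and resolution. Exact samples and approximations to the likelihood can then be obtained in polynomial expected time. If $0<\gamma<\gamma_c$, there are images on which these samplers are exponentially slow, and no polynomial time sampler exists unless NP = RP.

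*2020 Mathematics Subject Classification:* 60G55, 62M40, 65C05, 68Q17.

*Keywords and Phrases:* Candy model, computational threshold, exact simulation, Holant problem, Markov chain Monte Carlo, spectral gap.

## 1. SET-UP AND NOTATION

The Candy model [21] is a prior for networks of roads and rivers, which makes line segments join up by penalizing loose ends. Van Lieshout and Stoica [16] proved that it is locally stable, constructed geometrically ergodic samplers, and asked whether exact simulation is feasible. The convergence rate given by their argument deteriorates exponentially with the size of the pattern. This leaves open how strongly loose ends may be penalized before network extraction becomes intractable. We settle that question for the following form of the connection interaction.

Let $S$ be the space of segments $\eta$ with midpoint in a compact window $K$, length $l(\eta)\in[l_{\min},l_{\max}]$ and arbitrary orientation. Write $\sigma$ for the product of Lebesgue measure on $K$ and the uniform law of the marks. The set of possible endpoints is partitioned into a finite family $V$ of Borel *cells*, pixels for example, such that no segment has both ends in one cell. For a finite configuration $\mathbf s$, let $n(\mathbf s)$ be the number of segments and $d_v(\mathbf s)$ the number of endpoints in cell $v$. An endpoint is *connected* if its cell contains another endpoint. With $n_f$ and $n_s$ the numbers of free and singly connected segments, and $0<\gamma\le1$, put

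$$p(\mathbf s)=\gamma^{2n_f(\mathbf s)+n_s(\mathbf s)}=\prod_{v\in V}w(d_v(\mathbf s)),\qquad w(1)=\gamma,\quad w(k)=1\ \ (k\ne1).\tag{1.1}$$

An *image* enters through a likelihood $\prod_{\eta\in\mathbf s}L(\eta)$, where $L\ge0$ is any integrable function. We collect all factors that depend on a single segment in the measure

$$\lambda(d\eta)=\beta\exp\Big[\frac{l(\eta)-l_{\max}}{l_{\max}}\Big]L(\eta)\,\sigma(d\eta),\qquad\beta>0.$$

The posterior $\pi_\lambda$ has density proportional to $p$ with respect to the Poisson process of intensity $\lambda$. Its normalizing constant is

$$Z(\lambda)=\sum_{n\ge0}\frac1{n!}\int_{S^n}p\,d\lambda^n .$$

The choice $L\equiv1$ gives the prior.

This is the partial Candy model of [16, Theorem 2] with two specializations. First, $\gamma_1=\gamma_2^2$ and $\gamma_2=\gamma$. The estimates $\log\gamma_1=-10.08$ and $\log\gamma_2=-5.09$ in [16] nearly satisfy this relation. Second, connections are decided by cells instead of a distance threshold $r_c$. As in that partial model, $\gamma_3=\gamma_4=1$.

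For a pair of cells $e=uv$, let $\lambda_e$ be the $\lambda$-measure of the segments joining them, and set

$$M=\lambda(S)>0,\qquad\Lambda=\max_v\sum_u\lambda_{uv}\le M.$$

The ratio $r(\eta\mid\mathbf s)=p(\mathbf s\cup\eta)/p(\mathbf s)$ lies in $[\gamma^2,\gamma^{-2}]$. For $X\sim\pi_\lambda$, the Georgii–Nguyen–Zessin formula reads

$$E\sum_{\eta\in X}f(X\setminus\eta,\eta)=E\int f(X,\eta)\,r(\eta\mid X)\,\lambda(d\eta).\tag{1.2}$$

In particular, $M$ is the expected number of segments up to a factor $\gamma^{\pm2}$. Running times are measured against

$$\operatorname{size}(\lambda)=M+\sum_{e:\lambda_e>0}\big(1+\log^+(1/\lambda_e)\big).$$

We show that the model is tractable for all images above, and intractable in the worst case below, the value

$$\gamma_c=1-\min_{0\le x\le1}\frac{2e^x}{1+3x-x^2+\sqrt{(1+3x-x^2)^2-8x}}\approx0.0169.\tag{1.3}$$

Thus a loose end may be penalized by a factor of about 59 with no restriction on $\beta$, the data or the resolution.

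Existing polynomial bounds for Gibbs point processes, such as [9, 15], concern pair interactions and restrict the intensity. Dominated coupling from the past [14] was applied to the Candy model in [17], but it too is guaranteed to be fast only at low intensity. In combinatorial terms, (1.1) is a Holant problem with signature $(1,\gamma,1,1,\dots)$. Results for arbitrary edge weights are available if the signature is log-concave [3, 6], or if its generating function has no zeros in the right half plane [7, 12, 22]. Both conditions fail here for every $\gamma<1$, and we know of no earlier polynomial bound covering all images for any fixed $\gamma<1$. The prototype of a sharp computational threshold is that of the hard-core model [19, 23], which is a threshold in the intensity.

Section 2 contains the main step, a bound on the total influence of one endpoint that is uniform over images. Section 3 deduces convergence rates and an exact sampler, and section 4 treats the likelihood. In section 5 we construct images showing that $\gamma_c$ cannot be lowered.

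## 2. THE CONNECTION MODEL: CRITICAL PENALTY AND INFLUENCE

### 2.1 The critical penalty

Throughout, $c=1-\gamma$. The exponential generating function of $w$ is $F(x)=e^x-cx$. Put $m=F'/F$ and

$$\kappa(x)=\frac{xm'(x)}{m(x)}=x\Big[\frac{e^x}{e^x-c}-\frac{e^x-c}{e^x-cx}\Big]=\frac{cx\,[(2-x)e^x-c]}{(e^x-c)(e^x-cx)}.\tag{2.1}$$

Consider a single cell to which endpoints are offered with intensity $x$. If one endpoint is planted in it, the expected number of other endpoints changes by $\kappa(x)$.

**Lemma 1.** *We have $\gamma_c>1/64$. If $\gamma>\gamma_c$, then $\kappa<1$ on $[0,1]$. If $0<\gamma<\gamma_c$, then $\kappa(x)>1$ for some $x$.*

**Proof:** For $0<x\le1$, the middle expression in (2.1) is strictly increasing in $c$. By the last expression, $\kappa(x)<1$ if and only if

$$2xc^2-(1+3x-x^2)e^xc+e^{2x}>0.$$

The fraction in (1.3) is the smaller root of this quadratic in $c$, which proves the last two claims. At $x=0.3$ the fraction is less than $2.7/2.746<63/64$. $\square$

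In the rest of sections 2–4 we fix $\gamma_0\in(\gamma_c,1)$ and assume $\gamma\in[\gamma_0,1]$. The letter $C$ denotes constants that depend on $\gamma_0$ only.

### 2.2 Inequalities for a single cell

In a network, the endpoints offered to a cell are dependent, and $e^{xt}$ must be replaced by a general generating function $g(t)$. The following condition will be shown to hold for every $g$ that arises. A prime denotes differentiation in $t$, and a dot denotes a first order variation.

**Definition 1.** Let $y>0$ and $\dot y$ be smooth functions on $[0,1]$ with $y(0)=1$ and $\dot y(0)=0$, and write $\varphi=y'/y$. The pair $(y,\dot y)$ is *admissible* if

$$|(\dot y/y)'(t)|+t\,|\varphi'(t)|\le\varphi(t),\qquad0\le t\le1.\tag{2.2}$$

So the further $y$ is from an exponential, the less it may vary. Note that (2.2) forces $y$ to be non-decreasing. Write $u(x)=(e^x-1)/x$, with $u(0)=1$.

**Lemma 2.** *Let $(y,\dot y)$ be admissible, $U=\int_0^1y$ and $\dot U=\int_0^1\dot y$. Then*

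1. *$|\dot y|\le y\log y-|ty'-y\log y|$, and $y(st)\ge y(t)^{s^2}$ for $s,t\in[0,1]$;*
2. *$|\dot U|\le U(U-1)$;*
3. *if $U=u(x)$ with $0\le x\le1/2$, then $|\dot U|\le e^x-u(x)$.*

**Proof:** Integrate (2.2) and use $\int_0^t\tau\varphi'(\tau)\,d\tau=t\varphi(t)-\log y(t)$. This gives the first inequality. Its right hand side must be non-negative, so $ty'\le2y\log y$. Hence $t^{-2}\log y(t)$ is non-increasing, which completes part 1.

Let $\bar y(t)=\int_0^1y(st)\,ds$. By part 1 and Jensen's inequality, $y^{1/3}\le\bar y\le y$. Therefore

$$\big[t(\bar y^2-\bar y)\big]'=2\bar yy-\bar y^2-y\ge y\big[(y^{1/3}-1)+(y^{1/3}-y^{-1/3})\big]\ge y\log y\ge|\dot y|.$$

Integration over $[0,1]$ gives part 2.

For part 3, define $\psi$ on $[1,\infty)$ by

$$\psi(u(z))=\int_0^1z\tau e^{z\tau}\,d\tau=e^z-u(z),\qquad z\ge0.$$

Differentiation in $z$ shows that $1\le\psi'(u(z))\le1+z$. Put $a(t)=t^{-1}\log y(t)$. Let $y_t(\tau)$ equal $e^{a(t)\tau}$ for $\tau\le t$ and $y(\tau)$ for $\tau\ge t$, and set

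$$\Theta(t)=\int_0^1y_t\log y_t-\psi\Big(\int_0^1y_t\Big).$$

Then $\Theta(1)=0$ and $\Theta(0+)=\int_0^1y\log y-\psi(U)$. Since $y_t$ is continuous at $\tau=t$,

$$\Theta'(t)=a'(t)\int_0^t\tau\,y_t(\tau)\Big[\log y_t(\tau)+1-\psi'\Big(\int_0^1y_t\Big)\Big]d\tau .$$

Now $1\le y_t\le y(1)\le U^3<e<u(2)$, so the bracket lies in $[-2,1]$. It follows that $|\Theta'|\le t^2y|a'|=|ty'-y\log y|$. Hence

$$\int_0^1\big(y\log y-|ty'-y\log y|\big)\,dt\le\psi(U),$$

and part 1 finishes the proof. $\square$

**Lemma 3.** *There is a constant $\theta<1$, depending only on $\gamma_0$, with the following property. Suppose that $B=g'(0)>0$, let $y=g'/B$, and let $\dot y$ be the variation of $y$ induced by $\dot g$. If $(g,\dot g)$ and $(y,\dot y)$ are both admissible, then the variation $\Delta$ of*

$$\log\frac{g(1)-c}{g(1)-cB}$$

*satisfies $|\Delta|\le\theta$.*

**Proof:** Write $A=\log g(1)$. Lemma 2 gives $|\dot A|\le A$, and (2.2) at $t=0$ gives $|\dot B|\le B$. Put $U=\int_0^1y$ and

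$$G=g(1)-1-B=B(U-1)\ge0,$$

$$Z_0=g(1)-cB=1+\gamma B+G,\qquad Z_1=g(1)-c=\gamma+B+G.$$

In terms of the variables $B$ and $U$,

$$\Delta=T\,\frac{\dot B}B+\frac{c(1-B)B\,\dot U}{Z_0Z_1},\qquad T=\frac1{Z_0}-\frac\gamma{Z_1}=1-\frac{\gamma B+G}{Z_0}-\frac\gamma{Z_1}.\tag{2.3}$$

Here $T\ge0$, because $Z_1\ge\gamma Z_0$. We distinguish three cases.

*Case 1: $B\ge1/2$.* Now $|1-B|\le B$ and $BU\le Z_1$. By part 2 of lemma 2, the second term of $\Delta$ is at most $cG/Z_0$ in absolute value. Hence $1-|\Delta|\ge\gamma(B+G)/Z_0\ge\gamma/3$.

*Case 2: $B<1/2$ and $B\le A$.* Differentiating with respect to $A$ and $B$ instead, we get

$$|\Delta|\le\frac{c}{e^A-cB}\Big[\frac{Ae^A(1-B)}{e^A-c}+B\Big].$$

For fixed $A$, this bound is a fractional linear function of $B$ without a pole in $[0,\min(A,1)]$. It is therefore largest at an end of that interval. At $B=0$ it equals $cA/(e^A-c)\le c$. At $B=A\le1$ it equals $\kappa(A)$. At $B=1\le A$ it equals $c/(e^A-c)\le c$. By lemma 1, all three values are bounded away from 1.

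*Case 3: $A<B<1/2$.* Here $G<G_B:=e^B-1-B$, so $U=u(x)$ for some $x\in[0,B)$. The function

$$\mu(x)=\frac{e^x-u(x)}{u(x)-1}=\frac{\sum_{k\ge2}(k-1)x^k/k!}{\sum_{k\ge2}x^k/k!},\qquad\mu(0)=1,$$

is increasing. Part 3 of lemma 2 thus gives $B|\dot U|\le G\mu(B)$. Substitution in (2.3) yields $Z_0Z_1(1-|\Delta|)\ge Q_B(G)$, where

$$Q_B(G)=G^2-\big[c(1-B)\mu(B)-B-\gamma B-2\gamma\big]G+\gamma(1+2\gamma B+B^2).$$

By compactness, it suffices to prove $Q_B(G)>0$ for $0\le B\le1/2$, $0\le G\le G_B$ and $\gamma_0\le\gamma\le1$.

Clearly $Q_B(0)>0$. Applying (2.3) to $g=e^{Bt}$ and $\dot g=Bte^{Bt}$, for which $\Delta=\kappa(B)$, we find $Q_B(G_B)=Z_0Z_1(1-\kappa(B))>0$. So if $Q_B$ vanished somewhere in $[0,G_B]$, both of its roots would lie in that interval. Their product is at least $\gamma>1/64$. Hence their sum would exceed $1/4$, and $G_B$ would exceed $1/8$. As $G_{4/9}<0.116$, the latter implies $B>4/9$. But $\mu(1/2)<6/5$, so the sum of the roots is less than

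$$\frac59\cdot\frac65-\frac49=\frac29<\frac14,$$

a contradiction. $\square$

### 2.3 Total influence

We remove a cell and restore its connections continuously. Recursions of this kind are familiar for matchings [13] and independent sets [23], and a continuous version for repulsive gases is given in [18]. To obtain both hypotheses of lemma 3, we enlarge the class of models by adding external fields and cells that must contain exactly one endpoint.

**Definition 2.** A *system* consists of a finite set $V$, intensities $\lambda_e\ge0$ on pairs of distinct cells, fields $h_v>0$, and weights $w_v$. A cell is either *ordinary*, with $w_v(k)=w(k+j)$ for some *type* $j\in\{0,1,2\}$, or *auxiliary*, with $w_v(k)=1\{k=1\}$. We set

$$Z=\sum_{(k_e),(k_v)}\ \prod_e\frac{\lambda_e^{k_e}}{k_e!}\prod_v\frac{h_v^{k_v}}{k_v!}\,w_v\Big(k_v+\sum_{e\ni v}k_e\Big),\qquad m_v=\frac{\partial\log Z}{\partial h_v},$$

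where the sum runs over non-negative integers. A *$\delta$-direction* is an operator

$$\mathcal D=\sum_v\xi_vh_v\frac\partial{\partial h_v}+\sum_e\zeta_e\lambda_e\frac\partial{\partial\lambda_e},\qquad|\xi_v|\le1,\quad|\zeta_e|\le\delta,$$

in which $\zeta_e=0$ whenever both ends of $e$ are auxiliary.

Differentiating $Z$ in $h_v$ replaces $w_v(k)$ by $w_v(k+1)$. In particular $m_v>0$.

**Proposition 1.** *There is a $\delta\in(0,1)$, depending only on $\gamma_0$, such that for every system and every $\delta$-direction*

$$|\mathcal D\log m_v|\le\begin{cases}1-\delta&\text{if $v$ is ordinary,}\\1&\text{if $v$ is auxiliary.}\end{cases}$$

**Proof:** Take $\theta\ge1-\gamma_0$ as in lemma 3, and let $\delta=(1-\theta)\gamma_0^2/18$. We use induction on the number of cells plus the number of ordinary cells. For the empty system there is nothing to prove.

Fix $v$. A superscript $-$ will refer to the system with $v$ deleted. Let $\ell=(\lambda_{uv})_{u\in V}$, with $\ell_v=0$, and define

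$$g(t)=\frac{e^{th_v}Z^-(h+t\ell)}{Z^-(h)}=\sum_{k\ge0}g_kt^k.$$

By Taylor's formula, $g_kZ^-$ is the sum of the terms of $Z$ that put $k$ endpoints in $v$, with the factor $w_v(k)$ left out. Thus

$$m_v=\frac{Z_1}{Z_0},\qquad Z_i=\sum_kw_v(k+i)\,g_k.\tag{2.4}$$

If $v$ is auxiliary, then $1/m_v=h_v+\sum_u\lambda_{uv}m_u^-$. By the induction hypothesis, the logarithmic $\mathcal D$-derivative of each non-zero term is at most 1 in absolute value. Indeed, $\lambda_{uv}$ contributes at most $\delta$, and it contributes only if $u$ is ordinary. The claim for $v$ follows.

Now let $v$ be ordinary. Split $\mathcal D=\mathcal D_1+\mathcal D_2$, where $\mathcal D_2$ consists of the terms belonging to pairs $e\ni v$. A superscript $*$ will refer to the system in which $v$ has been made auxiliary. Then $g'(t)=e^{th_v}Z^*(h+t\ell)/Z^-(h)$, and so

$$\frac{g'}g=h_v+\sum_{u\neq v}\lambda_{uv}\,m_u^-(h+t\ell),\qquad\frac{g''}{g'}=h_v+\sum_{u\ne v}\lambda_{uv}\,m_u^*(h+t\ell).\tag{2.5}$$

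The induction hypothesis applies to both modified systems. On a function of $h+t\ell$, each of the operators $\mathcal D_1\pm t\,\partial/\partial t$ acts as a $\delta$-direction at the point $h+t\ell$, with field coefficients

$$\frac{\xi_uh_u\pm t\ell_u}{h_u+t\ell_u}\in[-1,1].$$

If $\varphi$ is either of the functions in (2.5), it follows that $|\mathcal D_1\varphi\pm t\varphi'|\le\varphi$. Equivalently, $|\mathcal D_1\varphi|+t|\varphi'|\le\varphi$. With $\dot g=\mathcal D_1g$, these are precisely the two admissibility conditions of lemma 3.

We use the notation $A,B,y,U$ from that lemma and its proof. For type 0, (2.4) reads $m_v=(g(1)-c)/(g(1)-cB)$, and lemma 3 applies. For type 1, $m_v=e^A/(e^A-c)$, so $|\mathcal D_1\log m_v|\le cA/(e^A-c)\le c$. For type 2, $m_v=1$. In all cases,

$$|\mathcal D_1\log m_v|\le\theta.\tag{2.6}$$

It remains to treat $\mathcal D_2$. The coefficient $g_k$ is a homogeneous polynomial of degree $k$ in $(h_v,\ell)$ with non-negative coefficients, so $|\mathcal D_2g_k|\le\delta kg_k$. As $w_v(k)=1$ for $k\ge2$,

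$$|\mathcal D_2\log m_v|\le\delta\sum_kkg_k\Big|\frac{w_v(k+1)}{Z_1}-\frac{w_v(k)}{Z_0}\Big|\le\delta\Big(1+\frac{|Z_1-Z_0|\,g'(1)}{Z_0Z_1}\Big).$$

Here $Z_i\ge\gamma g(1)$ and $|Z_1-Z_0|\le\max(1,B)$. Part 1 of lemma 2 gives $g'(1)\le2g(1)\log g(1)\le2g(1)^2$. It also gives $y\ge y(1)^{1/2}$ on $[3/4,1]$, whence

$$Bg'(1)=B^2y(1)\le16B^2U^2\le16g(1)^2.$$

Therefore $|\mathcal D_2\log m_v|\le17\delta\gamma^{-2}$. Together with (2.6) and the choice of $\delta$, this yields $|\mathcal D\log m_v|\le1-\delta$. $\square$

For a finite configuration $\mathbf t$ of known segments, let $\pi_\lambda^{\mathbf t}$ be defined like $\pi_\lambda$, with $p(\mathbf s\cup\mathbf t)$ in place of $p(\mathbf s)$.

**Theorem 1.** *Let $\gamma\ge\gamma_0>\gamma_c$. For every $\lambda$, every $\mathbf t$ and every bounded measurable $\xi:S\to\mathbb R$, the process $X\sim\pi_\lambda^{\mathbf t}$ satisfies*

$$\operatorname{Var}\sum_{\eta\in X}\xi(\eta)\le\big(1+C\min(1,\Lambda)\big)\,E\sum_{\eta\in X}\xi(\eta)^2 .$$

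**Proof:** Let $X_e$ count the segments of $X$ that join the pair $e$. These counts are governed by the system with $h=0$ in which cell $v$ has type $\min(2,d_v(\mathbf t))$. In the absence of auxiliary cells we have $\gamma\le m_v\le1/\gamma$, and proposition 1 extends to vanishing fields by continuity.

At $h=0$, the function $\varphi=g'/g$ in (2.5) is at most $\Lambda/\gamma$. It satisfies $|\mathcal D\varphi|\le2\varphi$ for every $\delta$-direction, because derivatives in $\ell$ act on $m_u^-(t\ell)$ as derivatives in the fields. So $A=\int_0^1\varphi$ and $B=\varphi(0)$ satisfy $|\mathcal DA|,|\mathcal DB|\le2\Lambda/\gamma$. Since $Z_i\ge\gamma e^A$, we get $|\mathcal D\log m_v|\le C\Lambda$. Combining this with proposition 1 and choosing the signs of the $\zeta_e$,

$$\sum_e\Big|\lambda_e\frac{\partial\log m_v}{\partial\lambda_e}\Big|\le C\min(1,\Lambda).\tag{2.7}$$

For $e=uv$, the mean $\rho_e=EX_e$ equals $\lambda_em_u\tilde m_v$, where $\tilde m_v$ is computed after shifting $w_u$ by one. The shifted cell is still ordinary. Moreover $\operatorname{Cov}(X_e,X_{e'})=\lambda_{e'}\,\partial\rho_e/\partial\lambda_{e'}$. Hence (2.7) gives

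$$\sum_{e'}\big|\operatorname{Cov}(X_e,X_{e'})-\rho_e1\{e=e'\}\big|\le C\min(1,\Lambda)\,\rho_e .$$

As $2|\xi_e\xi_{e'}|\le\xi_e^2+\xi_{e'}^2$, this proves the theorem for functions $\xi$ that depend only on the pair of cells.

Given the counts, the segments are independent, each distributed according to the normalized restriction of $\lambda$ to its pair. Replacing a general $\xi$ by its averages over the pairs therefore lowers $\operatorname{Var}\sum\xi$ and $E\sum\xi^2$ by the same non-negative amount. The general case follows. $\square$

Taking $\xi\equiv1$ gives $0\le\partial\log En(X)/\partial\log\beta\le C$. So the density of the network cannot jump as $\beta$ varies, however large the window.

Proposition 1 also covers the variant in which two segments may not join the same pair of cells. This is the usual Boolean Holant problem, and the next result says that it is spectrally independent in the sense of [2], regardless of degrees and weights.

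**Corollary 1.** *Let $\gamma\ge\gamma_0>\gamma_c$. On a finite graph with edge weights $\lambda_e>0$, choose an edge set $X$ with probability proportional to $\prod_{e\in X}\lambda_e\prod_vw(d_v(X))$. Then, for every edge $e$,*

$$\sum_{e'\ne e}\big|P(e'\in X\mid e\in X)-P(e'\in X\mid e\notin X)\big|\le C.$$

*The same holds after conditioning on the states of any other edges.*

**Proof:** Conditioning deletes edges and shifts weights, so it preserves ordinary cells. Replace each edge $e'=ab$ by a path $a,x,x',b$ with $x,x'$ auxiliary and intensities $\lambda_{e'},1,1$. At $h=0$, either the middle pair is used once or both outer pairs are, so this system reproduces the model. The odds of $e=uv$ are $\lambda_em_u\tilde m_v$, computed with $e$ removed. The derivative of their logarithm with respect to $\log\lambda_{e'}$ is the difference displayed above. Letting $h\downarrow0$ in proposition 1, we see that the sum is at most $2/\delta$. $\square$

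## 3. METROPOLIS–HASTINGS ALGORITHMS

### 3.1 Review

We consider the samplers of [8] and [16, section 3]. With probability $p_d>0$ the deletion of a uniformly chosen segment is proposed, and with probability $p_b>0$ a birth. Proposals are accepted according to the Hastings ratio. The remaining probability may be spent on any $\pi_\lambda$-reversible moves.

We assume that, from every state, the law of the proposed new segment dominates $p_1\lambda/M$ for some $p_1>0$. The rest of the proposal is arbitrary, and may consist of the network extension moves of [16]. For a uniform component of weight $p_{1b}$, as used there, one may take $p_1$ to be $p_{1b}$ times the ratio of the mean to the supremum of $d\lambda/d\sigma$. For the prior this ratio is at least $1/e$.

The spectral gap of the resulting kernel $P$ is the infimum of $\frac12E[f(X_1)-f(X_0)]^2/\operatorname{Var}f(X_0)$ over non-constant $f$, where $(X_0,X_1)$ is a stationary step.

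### 3.2 A Poincaré inequality

Write $D_\eta f(\mathbf s)=f(\mathbf s)-f(\mathbf s\setminus\eta)$ and $\Gamma f(\mathbf s)=\sum_{\eta\in\mathbf s}(D_\eta f(\mathbf s))^2$. We pass from linear statistics to general functions by revealing the segments gradually. This localization method is due to [4, 5], and was carried over to point processes in [15].

**Proposition 2.** *Let $\gamma\ge\gamma_0>\gamma_c$ and $X\sim\pi_\lambda$. For all bounded measurable $f$,*

$$\operatorname{Var}f(X)\le C_\Lambda\,E\,\Gamma f(X),\qquad C_\Lambda=\big(e\max(1,\Lambda)\big)^C .$$

**Proof:** Give the segments of $X$ independent uniform labels in $(0,1)$, and let $Y_t$ consist of those with label above $t$. Given $Y_t$, the remainder $X\setminus Y_t$ has law $\pi_{t\lambda}^{Y_t}$. Let $\rho_t$ be its intensity measure, and put

$$f_t(\mathbf t)=\int f(\mathbf s\cup\mathbf t)\,\pi_{t\lambda}^{\mathbf t}(d\mathbf s),\qquad\xi_t(\eta)=f_t(Y_t\cup\eta)-f_t(Y_t),\qquad v(t)=E\operatorname{Var}(f(X)\mid Y_t).$$

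Since $Y_t$ is an independent thinning of $Y_{t-\epsilon}$,

$$v(t)-v(t-\epsilon)=E\big[f_{t-\epsilon}(Y_{t-\epsilon})-f_t(Y_t)\big]^2 .$$

The bound $r\le\gamma^{-2}$ makes $f_t(\mathbf t)$ Lipschitz in $t$, uniformly in $\mathbf t$. It also shows that, given $Y_t$ and up to an error $O(\epsilon^2)$ in total variation, $Y_{t-\epsilon}\setminus Y_t$ is either empty or a single segment with sub-probability law $(\epsilon/t)\rho_t$. Hence $v$ is Lipschitz, and $tv'(t)=E\int\xi_t^2\,d\rho_t$ almost everywhere.

By (1.2), applied to the conditional law,

$$\int\xi_t^2\,d\rho_t=\operatorname{Cov}\Big(f(X),\sum_{\eta\in X\setminus Y_t}\xi_t(\eta)\ \Big|\ Y_t\Big).$$

The Cauchy–Schwarz inequality and theorem 1 now give

$$tv'(t)\le\big(1+C\min(1,t\Lambda)\big)v(t).$$

As $\int_0^1\min(1,t\Lambda)\,dt/t\le1+\log^+\Lambda$, we obtain $v(1)\le C_\Lambda v(t)/t$. Finally, $v(1)=\operatorname{Var}f(X)$ and

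$$v(t)\le E[f(X)-f(Y_t)]^2\le t\,E\,\Gamma f(X)+O(t^2).$$

Let $t\downarrow0$. $\square$

### 3.3 Convergence

**Theorem 2.** *Let $\gamma\ge\gamma_0>\gamma_c$. For every $\lambda$, each sampler described in section 3.1 satisfies*

$$\operatorname{gap}(P)\ge\frac{\min(p_d,\,p_bp_1)}{C(1+M)(1+\Lambda)^C}.$$

*Started from the empty configuration, the lazy chain $(\mathrm{Id}+P)/2$ is within $\epsilon$ of $\pi_\lambda$ in total variation after $(M+2\log(1/\epsilon))/\operatorname{gap}(P)$ steps.*

**Proof:** From a state with $n$ segments, a given segment is deleted with probability at least $\min(p_d/n,\ p_bp_1\gamma^2/M)$. Let $R=\max(4M\gamma^{-2},48C_\Lambda)$. By reversibility, the Dirichlet form of $P$ is at least $\gamma^2\min(p_d,p_bp_1)\,\mathcal E$, where

$$\mathcal E=E\,\frac{\Gamma f(X)}{R+n(X)}.$$

By truncation we may assume that $f$ is bounded. Assume also that it is centered, and write $\|\cdot\|$ for the $L^2$ norm.

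Let $\chi$ equal 1 on $[0,R]$ and 0 on $[2R,\infty)$, and be linear in between. Split $f$ into $f_1=\chi(n)f$ and $f_2=f-f_1$. Then

$$D_\eta f_1=\chi(n-1)D_\eta f+[\chi(n)-\chi(n-1)]f,$$

and both terms vanish for $n>3R$. Proposition 2 gives

$$(\operatorname{Var}f_1)^{1/2}\le(4RC_\Lambda\mathcal E)^{1/2}+(3C_\Lambda/R)^{1/2}\|f\|\le(4RC_\Lambda\mathcal E)^{1/2}+\tfrac14\|f\|.\tag{3.1}$$

On the event $X\ne\emptyset$, let $\eta$ be a uniformly chosen segment of $X$. Since $f_2$ vanishes for $n\le R$, formula (1.2) yields

$$\|f_2(X\setminus\eta)\|^2=E\Big[\frac{f_2(X)^2}{n(X)+1}\int r(\zeta\mid X)\,\lambda(d\zeta)\Big]\le\tfrac14\|f_2\|^2 .$$

By the triangle inequality and the analogous expansion of $D_\eta f_2$,

$$\|f_2\|\le2\|D_\eta f_2\|\le2(2\mathcal E)^{1/2}+2\|f\|/R.\tag{3.2}$$

As $\|f\|\le(\operatorname{Var}f_1)^{1/2}+\|f_2\|$, inequalities (3.1)–(3.2) imply $\|f\|^2\le CRC_\Lambda\mathcal E$. This is the bound on the gap.

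The second claim follows from the usual $L^2$ estimate, because $\pi_\lambda(\{\emptyset\})=1/Z(\lambda)\ge e^{-M}$. $\square$

When the intensity per cell is bounded and the mixture weights are fixed, the relaxation time is thus at most linear in the expected number of segments, whatever the resolution.

### 3.4 Exact simulation

We charge unit cost for real arithmetic, exponentials, uniform random numbers, and drawing a segment from the normalized restriction of $\lambda$ to a given pair of cells.

We use the following result of Göbel, Liu, Manurangsi and Pappik [10, Theorem 1]. Consider a reversible chain on a finite set $\Omega$, with absolute spectral gap $g_*$ and least stationary probability $\pi_*$, whose transition matrix is computable in time polynomial in $|\Omega|$. Then its stationary law can be sampled exactly at an expected cost of $O(g_*^{-1}\log(|\Omega|/\pi_*))$ steps.

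**Theorem 3.** *Let $\gamma\ge\gamma_0>\gamma_c$. For every $\lambda$, an exact sample from $\pi_\lambda$ can be drawn in expected time polynomial in $\operatorname{size}(\lambda)$.*

**Proof:** Let $\mathcal P$ be the set of pairs with $\lambda_e>0$. The weight (1.1) depends only on the truncated counts $\Xi_e=\min(X_e,2)$. Given $\Xi$, the counts with $\Xi_e=2$ are independent Poisson variables conditioned to be at least 2. So it is enough to sample $\Xi\in\{0,1,2\}^{\mathcal P}$. Each of its values has probability at least $e^{-M}\prod_{e\in\mathcal P}\gamma^2\min(1,\lambda_e^2/2)$.

Consider the Gibbs sampler that updates $\Xi_e$ at a uniformly chosen pair. It is reversible and has non-negative spectrum. Let $f$ be a function of $\Xi$. Given the other counts, write $q_0,q_1,q_2$ for the conditional law of $\Xi_e$, and $f_0,f_1,f_2$ for the corresponding values of $f$. The conditional contribution of $e$ to $E\,\Gamma f$ is

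$$q_1(f_1-f_0)^2+q'(f_2-f_1)^2,$$

where $q'$ is twice the conditional probability that $X_e=2$. We have

$$q_1\le\gamma^{-2}\Lambda q_0,\qquad q'\le\min(2q_2,\gamma^{-2}\Lambda q_1),\qquad\min(q_i,q_j)(f_i-f_j)^2\le2\operatorname{Var}_qf.$$

The contribution is therefore at most $4(2+\gamma^{-2}\Lambda)\operatorname{Var}_qf$. By proposition 2, the inverse gap of the Gibbs sampler is at most $4|\mathcal P|(2+\gamma^{-2}\Lambda)C_\Lambda$, and the quoted result applies. $\square$

## 4. MAXIMUM LIKELIHOOD ESTIMATION

In unsupervised extraction the network is not observed. The likelihood of $(\beta,\gamma)$ is then $Z(\lambda)/Z(\lambda_0)$, where $\lambda_0$ is the measure obtained for $L\equiv1$.

**Theorem 4.** *Let $\gamma\ge\gamma_0>\gamma_c$. For every $\lambda$ and $\epsilon>0$, one can estimate $\log Z(\lambda)$ to within $\epsilon$, with probability at least $3/4$, in expected time polynomial in $\operatorname{size}(\lambda)$ and $1/\epsilon$.*

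**Proof:** By (1.2),

$$\log Z(\lambda)=\int_0^1E_{\pi_{t\lambda}}\Big[\int r(\eta\mid X)\,\lambda(d\eta)\Big]dt .$$

The inner integral is a finite sum over pairs of cells, and lies in $[0,\gamma^{-2}M]$. Draw $t$ uniformly from $(0,1)$ and $X\sim\pi_{t\lambda}$ by theorem 3. The expected cost is polynomial, since $\log(1/t)$ has moments of all orders. By Chebyshev's inequality, the average of $\lceil4\gamma^{-4}M^2\epsilon^{-2}\rceil$ independent replicates is accurate enough. $\square$

The derivatives of $\log Z(\lambda)$ with respect to $\log\beta$ and $\log\gamma$ are at most $2\gamma^{-2}M$. On a compact rectangle in $(0,\infty)\times(\gamma_c,1]$, a grid search using medians of repeated estimates therefore finds the global maximum of the log likelihood to within $\epsilon$, with high probability and in polynomial expected time.

## 5. EXAMPLES

From now on $\gamma\in(0,\gamma_c)$ is fixed, and constants may depend on it. The cells are square pixels. We assume that the interior of $K$ contains an equilateral triangle whose side lies in $(l_{\min},l_{\max})$.

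Take small discs around the corners of this triangle. Any two pixels in different discs can be joined by a segment. By choosing $L$, we may therefore give such pairs arbitrary intensities, and all other pairs intensity zero. The examples grow by refining the grid.

### 5.1 An image with two interpretations

It is known in physics that junctions can make a mean field network separate into a sparse and a dense phase [24]. We use this mechanism. Let

$$H(z,x)=x\log(z/x)+x,\qquad I(x)=\inf_{z>0}\{\log F(z)-H(z,x)\},$$

with $H(z,0)=0$. For $x>0$ the infimum is attained at the unique $z$ with $zm(z)=x$, and this $z$ increases with $x$. Thus $I'(x)=\log m(z)$, so that $|I'|\le\log(1/\gamma)$, and

$$\max_{x\geq0}\{H(z,x)+I(x)\}=\log F(z).\tag{5.1}$$

**Lemma 4.** *Let $W_N(k)$ be the mean of $\prod_vw(d_v)$ when $k$ endpoints are placed independently and uniformly in $N$ cells. Then*

$$W_N(k)\le e(1+k)\,e^{NI(k/N)}.$$

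*If $x>0$ and $k=Nx+O(1)$, then $N^{-1}\log W_N(k)\to I(x)$.*

**Proof:** For any $z>0$, we have $W_N(k)=k!\,(Nz)^{-k}F(z)^N\,q$. Here $q$ is the probability that $N$ independent variables with law $w(j)z^j/(j!F(z))$ add up to $k$. The bound follows from $q\le1$ and Stirling's formula. For the limit, choose $z$ with $zm(z)=x$ and apply the local central limit theorem. $\square$

**Lemma 5.** *There is an $a>0$ for which $\Phi(x)=H(a,x)+2I(x)$ has exactly two global maximizers $0<x_-<x_+$. The numbers $m_\pm=\exp I'(x_\pm)$ satisfy $m_-<m_+$.*

**Proof:** With $x=zm(z)$, we have $\Phi'(x)=\log(a\,m(z)/z)$. By lemma 1, $m(z)/z$ is strictly increasing on some interval, so $\Phi$ is not concave. Moreover $\Phi'(0+)=\infty$, and $\Phi(x)/x\to-\infty$ as $x\to\infty$. Changing $a$ adds a linear function to $\Phi$. We choose $a$ so that a linear piece of the concave envelope becomes horizontal, which gives at least two global maximizers, all positive.

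Critical points correspond to zeros of $(z-a)e^z-cz^2+ca$. The third derivative of this function vanishes only once, so there are at most four critical points. Three maximizers would require five. Finally, $\Phi'(x_\pm)=0$ gives $m_\pm=(x_\pm/a)^{1/2}$. $\square$

Write $\Phi^*=\Phi(x_\pm)$ and $\bar x=(x_-+x_+)/2$.

**Theorem 5.** *Let $0<\gamma<\gamma_c$. There are an $\epsilon>0$ and a sequence of images, with $\Lambda$ bounded and $M\to\infty$, for which every $\pi_\lambda$-reversible kernel that changes $n$ by at most one per step has spectral gap at most $e^{-\epsilon M}$.*

**Proof:** Take $N$ pixels in each of two discs, and give each of the $N^2$ pairs between them intensity $a/N$. Then $\Lambda=a$ and $M=aN$. The unnormalized weight of $\{n=k\}$ is $(aN)^kW_N(k)^2/k!$. By lemma 4, it equals $e^{N\Phi(x)+o(N)}$ for $k=\lfloor Nx\rfloor$.

Let $f=1\{n\le N\bar x\}$. Its Dirichlet form is at most $\pi_\lambda(n=\lfloor N\bar x\rfloor)$, and its variance is at least $\frac12\min_\pm\pi_\lambda(n=\lfloor Nx_\pm\rfloor)$. The ratio of these bounds is $\exp[-N(\Phi^*-\Phi(\bar x))+o(N)]$. $\square$

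### 5.2 Images that defeat every algorithm

We now couple many copies of this image so that neighbors prefer opposite interpretations. Encoding a maximum cut in the phases of gadgets follows [19, 20], and a mean field first order transition was used for a hardness proof in [11]. We rely on the following consequence of [1]: for some $\epsilon_0>0$, it is NP-hard to determine the maximum cut of a cubic graph on $\nu$ vertices to within $\epsilon_0\nu$.

**Theorem 6.** *Let $0<\gamma<\gamma_c$. There are constants $\epsilon,\Lambda_0>0$ such that the following holds, even for images with $\Lambda\le\Lambda_0$. It is NP-hard to approximate $Z(\lambda)$ within a factor $e^{\epsilon M}$. Unless NP = RP, no algorithm samples within total variation distance $1/4$ of $\pi_\lambda$ in time polynomial in $\operatorname{size}(\lambda)$ and the number of pixels.*

**Proof:** By (2.1), $\log F$ is strictly concave on $[2,\infty)$. Fix an integer $b\ge1/m_-$. Then

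$$J=\log F(bm_++bm_-)-\tfrac12\log F(2bm_+)-\tfrac12\log F(2bm_-)>0.$$

Choose $\tau$ so that $\frac32\log F(2bm_\pm)-\tau x_\pm$ has the same value $J_0$ for both signs. For a cubic graph $\mathcal G$ on $\nu$ vertices and $\omega\in\{+,-\}^\nu$, we then have

$$\sum_{ij\in\mathcal G}\log F(bm_{\omega_i}+bm_{\omega_j})-\tau\sum_ix_{\omega_i}=J_0\nu+J\operatorname{cut}(\omega).\tag{5.2}$$

*The image.* Let $\alpha\in(0,1)$ be a small rational number and $N$ a large integer such that $\alpha N$ is an integer. Both will be chosen independently of $\mathcal G$. Let $a_\alpha$ be a rational number within a factor $e^{\alpha^2}$ of $ae^{-\alpha\tau}$.

Assign to each vertex $i$ a class $\mathcal A_i$ of $N$ pixels in the first disc and a class $\mathcal B_i$ of $N$ pixels in the second. Assign to each edge $e$ a class $\mathcal C_e$ of $\alpha N$ pixels in the third. All classes are disjoint. Pairs between $\mathcal A_i$ and $\mathcal B_i$ get intensity $a_\alpha/N$. For $e\ni i$, pairs between $\mathcal B_i$ and $\mathcal C_e$ get intensity $b/N$. Then $\Lambda$ is bounded, and both the size and the number of pixels are $O(\nu)$.

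Denote the numbers of segments of the two kinds by $Nx_i$ and $\alpha Ny_{ie}$. Under the Poisson process, given these $4\nu$ counts, all endpoints fall in independent uniform pixels of their classes. Define

$$\begin{aligned}\Psi(x,y)={}&\sum_i\Big\{H(a_\alpha,x_i)+I(x_i)+I\Big(x_i+\alpha\sum_{e\ni i}y_{ie}\Big)\Big\}\\&+\alpha\sum_{e=ij}\big\{H(b,y_{ie})+H(b,y_{je})+I(y_{ie}+y_{je})\big\}.\end{aligned}$$

By lemma 4, the contribution of given counts to $Z(\lambda)$ is at most

$$e^{N\Psi(x,y)}\prod_{\text{classes}}e(1+k),\tag{5.3}$$

where $k$ is the number of endpoints in the class. Let $Z_\omega$ be the total contribution of those counts for which $x_i>\bar x$ precisely when $\omega_i=+$.

*The exponent.* Maximize $\Psi+\alpha^2(\sum x_i+\sum y_{ie})$ over all real $x,y\ge0$ with $\omega_i(x_i-\bar x)\ge0$ for every $i$. The maximum is attained, because $I$ is Lipschitz and $H$ tends to $-\infty$ superlinearly in its second argument. In what follows, error terms refer to $\alpha\to0$ and are uniform in $\mathcal G$ and $\omega$.

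At a maximizer $y_{ie}\le3b\gamma^{-2}$, as the partial derivative in $y_{ie}$ is negative beyond that value. The terms involving $x_i$ then add up to $\Phi(x_i)+O(\alpha)(1+x_i)$. Since $x_{\omega_i}$ is the only maximizer of $\Phi$ on the permitted half line, $x_i=x_{\omega_i}+o(1)$. Hence the $i$th term of the first sum in $\Psi$ is at most

$$\Phi^*-\alpha\tau x_{\omega_i}+\alpha\log m_{\omega_i}\sum_{e\ni i}y_{ie}+o(\alpha),$$

and it equals this expression if $x_i=x_{\omega_i}$ and $y$ is bounded.

Next, $H(b,y)+y\log m=H(bm,y)$. For fixed $y+y'$, the maximum of $H(z,y)+H(z',y')$ is $H(z+z',y+y')$. By (5.1) and (5.2), the maximum we are computing is therefore

$$\nu\Phi^*+\alpha\big[J_0\nu+J\operatorname{cut}(\omega)\big]+o(\alpha)\nu.\tag{5.4}$$

Up to $o(\alpha)\nu$, the function $\Psi$ itself takes this value at a point with $x_i=x_{\omega_i}$, at which $y_{ie}>0$ depends only on the signs at the two ends of $e$.

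*The sum.* Because of the added term, $e^{N\Psi}$ is at most the exponential of $N$ times (5.4), multiplied by $e^{-\alpha^2n}$, where $n$ is the total number of segments. Each count enters two classes. Summing (5.3) over the counts thus costs a factor of at most

$$\Big(\sum_{k\ge0}e^2(1+k)^2e^{-\alpha^2k}\Big)^{4\nu},$$

which does not depend on $N$. For a lower bound on $Z_\omega$, round the counts at the point just described and use the limit in lemma 4. Only finitely many local values occur, so the convergence is uniform.

Given $\epsilon_1>0$, we may therefore take first $\alpha$ small and then $N$ large, so that $\epsilon_1\alpha NJ\ge3$ and, for all $\mathcal G$ and $\omega$,

$$\big|\log Z_\omega-N\nu(\Phi^*+\alpha J_0)-\alpha NJ\operatorname{cut}(\omega)\big|\le\epsilon_1\alpha NJ\nu.\tag{5.5}$$

*The reduction.* Take $\epsilon_1=\epsilon_0/4$. Since $Z(\lambda)$ is the sum of the $2^\nu$ terms $Z_\omega$, its logarithm determines the maximum cut to within $2\epsilon_1\nu$. As $M$ is a constant multiple of $\nu$, the first claim follows for small $\epsilon$.

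A configuration determines its sign vector $\omega$. By (5.5), the posterior probability that $\operatorname{cut}(\omega)$ falls short of the maximum by more than $3\epsilon_1\nu$ is at most $2^\nu e^{-3\nu}<1/8$. A sampler as in the second claim would thus produce a cut within $\epsilon_0\nu$ of the maximum with probability at least $5/8$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence NP = RP. $\square$

Theorems 5 and 6 also hold for the distance rule of [16], with $r_c$ shrinking as the examples grow. One restricts the endpoints to spots of diameter less than $r_c$ that are more than $r_c$ apart, so that the two rules agree.

Theorem 6 holds for the variant in corollary 1 as well. Given the other counts, a pair carries two or more segments with probability at most $\gamma^{-4}\lambda_e^2/2$. In our construction, forbidding repeated pairs thus amounts to conditioning on an event of probability at least $e^{-C\nu}$, with $C$ independent of $N$. For large $N$ this does not affect the reduction.

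## 6. CONCLUSION

For the pixelwise connection interaction with $\gamma_1=\gamma_2^2$, the worst case complexity of simulation is decided by a single cell. If planting an endpoint always attracts fewer than one further endpoint on average, then every image can be handled in polynomial time, and ordinary births and deaths suffice. If it can attract more than one, then some images are hard for every algorithm, unless NP = RP. The boundary is at $\log\gamma_c\approx-4.08$.

We have not treated $\gamma=\gamma_c$ itself, and we do not know whether the factor $(1+\Lambda)^C$ in theorem 2 is needed. The positive results do not cover $\gamma_1\ne\gamma_2^2$, the distance rule, or the crossing and alignment penalties of the full Candy model. Their proofs use no geometry, however. They apply unchanged in any dimension, and to cells that partition positions and orientations jointly, so that only suitably aligned ends count as connected.
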